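# A Short Proof of the Weighted-Coherence Error Bound for Sparse Channel Estimation in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsai, Chu and Huang bounded the error of sparse channel estimation by orthogonal matching pursuit (OMP) in terms of a weighted sum of squared column correlations. The bound assumes that OMP selects the correct support, and it is meaningful when its denominator is positive. Their derivation passes through a pseudo-inverse, singular values, a trace bound for eigenvalues, and a worst-case Gramian matrix whose extremality is asserted without proof. In this work, we prove the bound, with the same constant, from the Pythagorean theorem, the Cauchy–Schwarz inequality, and the fact that a channel tap lies at distinct distances from the taps before it. No spectral theory or extremal channel is needed. We also prove the comparison with the mutual coherence bound, when both denominators are positive, and give an example of equality for every sparsity level.**

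***Index Terms*—Compressed sensing (CS); orthogonal frequency division multiplexing (OFDM); orthogonal matching pursuit (OMP); pilot pattern; reconstruction error.**

## I. Introduction

An orthogonal frequency division multiplexing (OFDM) receiver learns its channel from known symbols sent on pilot subcarriers. Each pilot takes the place of a data symbol, so few pilots should be used. When a long impulse response has only a few non-zero taps, compressed sensing (CS) can estimate it from fewer pilots than its length [1], [2].

The accuracy of the estimate depends on where the pilots are placed. A common rule is to minimize the mutual coherence of the measurement matrix, which controls the error bounds of [3]. In [4], this is done by random search, and in [5], by means of cyclic difference sets. In [6], Tsai, Chu and Huang replace the mutual coherence by a weighted sum of the largest squared column correlations. Their main result [6, Theorem 2] bounds the error of orthogonal matching pursuit (OMP) in terms of this sum, provided that the correct support is selected. A companion result [6, Theorem 3] compares it with the coherence bound. Both formal proofs are omitted in [6], but the surrounding text outlines a derivation of the first from an eigenvalue inequality of Wolkowicz and Styan [7]. That outline is the only earlier derivation known to us.

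In this work, we give a complete and shorter proof by working directly with the error vector. The techniques are classical. Applying the Cauchy–Schwarz inequality over pairs of coordinates, and then bounding the pair products of the squared coordinates, is Nikiforov's argument for graphs [8]. Matrix versions appear in [9] and [10, Proposition 3.1]. We need only the complete-graph case, where the Motzkin–Straus inequality [11] used in that argument takes one line. Our count of tap distances is an elementary relative of the rearrangement inequalities in [12, Ch. X]. The contribution is to combine these steps into a direct proof, which also justifies the step left unproved in [6]. No cited result is used in the proofs.

## II. Preliminaries

### A. System Model

We use the normalized model of [6]. Among $N$ subcarriers, those with indices $\Omega_0,\dots,\Omega_{P-1}$ carry pilot symbols $X_{\Omega_p}$ of common power $E>0$. The channel $\mathbf h\in\mathbb C^L$, where $L\ge2$, has $S\ge1$ non-zero taps, with support

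$$\mathbf\Delta=\{\Delta_0<\Delta_1<\dots<\Delta_{S-1}\}\subseteq\{0,\dots,L-1\}.$$

The receiver observes

$$\tilde{\mathbf R}=\mathbf\Phi\mathbf h+\tilde{\mathbf v}, \tag{1}$$

where $\tilde{\mathbf v}\in\mathbb C^P$ is an arbitrary noise vector and the columns $\mathbf c_0,\dots,\mathbf c_{L-1}$ of $\mathbf\Phi$ have entries

$$(\mathbf c_\ell)_p=\frac{X_{\Omega_p}}{\sqrt{PE}}\exp(-j2\pi\Omega_p\ell/N).$$

Since $|X_{\Omega_p}|^2=E$, the correlation of two columns depends only on their lag:

$$\mathbf c_m^H\mathbf c_n=\frac1P\sum_{p=0}^{P-1}\exp\bigl(-j2\pi\Omega_p(n-m)/N\bigr)\triangleq\tilde\phi_{n-m},\qquad \tilde\phi_0=1. \tag{2}$$

### B. CS-based Reconstruction

Each iteration of OMP selects a column of largest absolute correlation with the current residual. It then fits $\tilde{\mathbf R}$ by least squares on all columns selected so far. We say that OMP *recovers the correct support* if the final set of selected indices is $\mathbf\Delta$. In that case the estimate $\hat{\mathbf h}_{OMP}$ vanishes outside $\mathbf\Delta$, and the normal equations of the fit are

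$$\mathbf c_\ell^H\bigl(\tilde{\mathbf R}-\mathbf\Phi\hat{\mathbf h}_{OMP}\bigr)=0,\qquad \ell\in\mathbf\Delta. \tag{3}$$

### C. Pilot Pattern Design Criteria

Let $\mu_1\ge\dots\ge\mu_{L-1}$ be the numbers $|\tilde\phi_1|,\dots,|\tilde\phi_{L-1}|$ in decreasing order, with repetitions. They are written $|\phi'_m|$ in [6]. The mutual coherence and the weighted metric of [6] are

$$\mathbb M(\mathbf\Phi)=\mu_1,\qquad \mathbb W(\mathbf\Phi)=\sum_{m=1}^{S-1}(S-m)\mu_m^2. \tag{4}$$

The corresponding error bounds have the denominators

$$\lambda_{\mathbb M}=1-(S-1)\mathbb M(\mathbf\Phi),\qquad \lambda_{\mathbb W}=1-\sqrt{2\mathbb W(\mathbf\Phi)(1-1/S)}. \tag{5}$$

## III. Proposed Proof of the Error Bound

### A. Earlier Derivation

Let $\mathbf\Psi$ consist of the columns indexed by $\mathbf\Delta$, and let $\mathbf G=\mathbf\Psi^H\mathbf\Psi$. The outline in [6] has four stages:

1. The error is expressed through the pseudo-inverse of $\mathbf\Psi$.
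2. Singular values relate the norm of the pseudo-inverse to the least eigenvalue of $\mathbf G$.
3. The theorem of [7] bounds this eigenvalue in terms of $\mathrm{tr}(\mathbf G)$ and $\mathrm{tr}(\mathbf G^2)$.
4. The trace $\mathrm{tr}(\mathbf G^2)$ is asserted to be largest for equally spaced taps whose successive lags carry the largest correlations in order.

The configuration in the last stage need not exist for a given pilot pattern. For example, if $L=S=3$ and $|\tilde\phi_2|>|\tilde\phi_1|$, the largest correlation belongs to only one pair of taps. The resulting inequality therefore needs an argument of its own. Below, one count replaces the last stage, and a direct estimate of a squared norm replaces the first three.

### B. A Property of the Measurement Matrix

For fixed $k$, the lags $\Delta_k-\Delta_0,\dots,\Delta_k-\Delta_{k-1}$ are $k$ distinct elements of $\{1,\dots,L-1\}$. Their squared correlation magnitudes thus add up to at most $\mu_1^2+\dots+\mu_k^2$. Summing over $k$ gives

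$$\sum_{i<k}\bigl|\tilde\phi_{\Delta_k-\Delta_i}\bigr|^2\le\sum_{k=1}^{S-1}\sum_{m=1}^{k}\mu_m^2=\mathbb W(\mathbf\Phi). \tag{6}$$

Here and below, $\sum_{i<k}$ runs over all pairs with $0\le i<k\le S-1$.

### C. Upper Bound of Reconstruction Error

*Theorem 1 (cf. [6, Theorem 2]):* In the model (1), suppose that OMP recovers the correct support. Then

$$\lambda_{\mathbb W}\,\bigl\|\mathbf h-\hat{\mathbf h}_{OMP}\bigr\|_2^2\le\|\tilde{\mathbf v}\|_2^2. \tag{7}$$

In particular, if $\lambda_{\mathbb W}>0$, then

$$\bigl\|\mathbf h-\hat{\mathbf h}_{OMP}\bigr\|_2^2\le\frac{\|\tilde{\mathbf v}\|_2^2}{1-\sqrt{2\mathbb W(\mathbf\Phi)(1-1/S)}}. \tag{8}$$

*Proof:* The error $\mathbf e=\hat{\mathbf h}_{OMP}-\mathbf h$ vanishes outside $\mathbf\Delta$. Put $a_i=|e_{\Delta_i}|$. By (3), the residual $\tilde{\mathbf v}-\mathbf\Phi\mathbf e$ is orthogonal to $\mathbf\Phi\mathbf e$. Applying the Pythagorean theorem and then expanding the square with (2), we obtain

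$$\|\tilde{\mathbf v}\|_2^2\ge\|\mathbf\Phi\mathbf e\|_2^2\ge\|\mathbf e\|_2^2-2\sum_{i<k}\bigl|\tilde\phi_{\Delta_k-\Delta_i}\bigr|\,a_ia_k. \tag{9}$$

The Cauchy–Schwarz inequality gives $\|\mathbf e\|_2^4\le S\sum_i a_i^4$, so

$$2\sum_{i<k}a_i^2a_k^2=\|\mathbf e\|_2^4-\sum_i a_i^4\le(1-1/S)\|\mathbf e\|_2^4. \tag{10}$$

By the Cauchy–Schwarz inequality over the pairs $i<k$, together with (6) and (10),

$$2\sum_{i<k}\bigl|\tilde\phi_{\Delta_k-\Delta_i}\bigr|\,a_ia_k\le\sqrt{2\mathbb W(\mathbf\Phi)(1-1/S)}\;\|\mathbf e\|_2^2.$$

Substituting this into (9) proves (7). ■

### D. Comparison with the Conventional Criterion

*Theorem 2 (cf. [6, Theorem 3]):* For every pilot pattern, $\lambda_{\mathbb W}\ge\lambda_{\mathbb M}$, with equality exactly when $\mu_m=\mu_1$ for all $1\le m\le S-1$. If OMP recovers the correct support and $\lambda_{\mathbb M}>0$, then

$$\bigl\|\mathbf h-\hat{\mathbf h}_{OMP}\bigr\|_2^2\le\frac{\|\tilde{\mathbf v}\|_2^2}{\lambda_{\mathbb W}}\le\frac{\|\tilde{\mathbf v}\|_2^2}{\lambda_{\mathbb M}}. \tag{11}$$

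*Proof:* For $S=1$, both denominators equal $1$. For $S\ge2$, the weights in (4) are positive and sum to $S(S-1)/2$. Hence $2\mathbb W(\mathbf\Phi)(1-1/S)\le(S-1)^2\mu_1^2$, with equality exactly in the stated case. This compares the denominators, and (11) follows from Theorem 1. ■

## IV. Evaluation of the Bound

The positivity conditions in (8) and (11) are implicit in [6], and they lose no valid case. A zero denominator leaves the quotient undefined. A negative one, with non-zero noise, would bound a squared norm by a negative number. The form (7) needs neither a sign condition nor a rank assumption. For the value $S=5$ simulated in [6], the conditions $\lambda_{\mathbb W}>0$ and $\lambda_{\mathbb M}>0$ read $\mathbb W(\mathbf\Phi)<5/8$ and $\mathbb M(\mathbf\Phi)<1/4$.

Equality in (8) can occur, with non-zero noise, for every $S$. Take $N\ge2S+1$ and $\max(S,2)\le L\le N$, and place pilots on subcarriers $1,\dots,N-1$. Then $P\ge2S$, and $\tilde\phi_\ell=-1/P$ for $1\le\ell\le L-1$. Hence $\lambda_{\mathbb W}=1-(S-1)/P>S/P$. Let $\mathbf h$ be the indicator vector of any $S$-element set $\mathbf\Delta$, and let $\tilde{\mathbf v}=\mathbf\Phi\mathbf h$.

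To see that OMP recovers the support, consider any non-zero $\mathbf y$ supported in $\mathbf\Delta$. At an index $\ell$ maximizing $|y_\ell|$, we have $|\mathbf c_\ell^H\mathbf\Phi\mathbf y|\ge\lambda_{\mathbb W}\|\mathbf y\|_\infty>0$. At every index outside $\mathbf\Delta$, the absolute correlation is at most $(S/P)\|\mathbf y\|_\infty$, which is smaller. A residual of the form $\mathbf\Phi\mathbf y$ therefore leads to an index in $\mathbf\Delta$. This index is new, because the residual is orthogonal to the columns already selected.

Starting from $\tilde{\mathbf R}=2\mathbf\Phi\mathbf h$, the residual keeps this form until all of $\mathbf\Delta$ is selected. The same lower bound shows that $\mathbf\Phi\mathbf y\ne\mathbf 0$, so the final fit is unique and $\hat{\mathbf h}_{OMP}=2\mathbf h$. Consequently,

$$\bigl\|\mathbf h-\hat{\mathbf h}_{OMP}\bigr\|_2^2=S,\qquad \|\tilde{\mathbf v}\|_2^2=S-\frac{S(S-1)}{P}=\lambda_{\mathbb W}S,$$

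which is equality in (8).

## V. Conclusion

In this work, we have proved the weighted-coherence error bound of [6] and its comparison with the mutual coherence bound, assuming correct support recovery and, for the quotient forms, positive denominators. The argument uses no pseudo-inverse, singular values, eigenvalues or worst-case channel. It also explains the weights in the metric: exactly $S-m$ of the non-zero taps have at least $m$ non-zero taps before them.
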